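# Reinforcement Learning in Rich-Observation MDPs without Labels or Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rich-observation Markov decision process (ROMDP) has few hidden states and many observations, each of which determines the hidden state through an unknown decoder. Spectral methods learn ROMDPs at a cost polynomial in the number of observations, which can be exponential in the length of one observation. Later algorithms avoid this cost by calling regression oracles, which are intractable even for linear decoders. We show that the full-rank condition behind spectral methods makes such oracles unnecessary. We assume only that an efficient statistical query learner could tell any two hidden states apart if it had clean labels. Pairwise linear separability, with no margin, is enough. If some action leaves the hidden state in place with probability at least 0.51, we learn to act near-optimally in quasi-polynomial time, from one trajectory, with no emission model and no ergodicity. If some action merely has a well-conditioned transition matrix, the time is polynomial for every fixed number of hidden states. Without a rank condition, the problem is at least as hard as learning intersections of halfspaces. The main tool is a signed combination of future observations that behaves like many independent views of the present hidden state.

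## 1. Introduction

A reinforcement learning (RL) agent often sees a long vector of measurements produced by a system with few states. Azizzadenesheli, Lazaric and Anandkumar (2016) showed that the order of the observations can reveal these states. They treat consecutive observations as views of one hidden state, cluster them by a spectral method, and run UCRL on the clusters. They assume ergodicity and full-rank hidden transitions. Their method must see each observation many times, so for $d$-bit observations it can take $2^{\Omega(d)}$ steps.

Much of the later work drops the rank assumption and obtains generalization from a class of decoders, accessed through a regression oracle. This solves the statistical problem but leaves the computational one. In that generality RL is at least as hard as regression (Golowich et al., 2024a), and regression is intractable already for linear decoders. Yet a linear decoder is easy to fit when the hidden states are given as labels. We ask whether the dynamics can supply the labels.

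**Contributions.** We show that they can, under conditions of the kind that spectral methods started from. Let there be $X$ hidden states and $A$ actions, and let the hidden MDP have diameter $D$. Suppose each pair of hidden states is separated by a halfspace, or by a concept from any other class that is efficiently learnable by statistical queries (SQ). Up to logarithmic factors, the number of steps and the computation needed for per-step regret $\varepsilon$ are as follows.

| Hidden dynamics | Cost |
|---|---|
| Some action keeps every state in place with probability $\ge\frac12+\eta$ | $(dXAD)^{O(\log^2X/\eta)}+(dXAD/\varepsilon)^{O(1/\eta)}$ (Thm. 6) |
| Some action has least singular value $\ge\sigma$ | $(dXAD/\sigma\varepsilon)^{O(X^2)}$ (Thm. 6) |
| No rank condition, even if ergodic | As hard as learning intersections of $X-1$ halfspaces (Prop. 7) |

In the second row, SQ algorithms need cost $d^{\Omega(\sqrt X)}$ to recover the decoder (Thm. 8), so for them an exponent polynomial in $X$ is unavoidable. To our knowledge, no algorithm subexponential in $d$ was known in either of the first two rows, even for three hidden states and halfspaces.

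The proof has three steps. First, if the transition matrix $P$ is invertible, the identity is a linear combination of $P,P^2,\dots$. The same combination of future observations acts as a fresh observation of the *current* hidden state, and the construction can be repeated. Second, $O(\log X)$ such views confine the feature means of every hidden state to a short list. Third, we run the supervised learner on pairs from the list. Whenever it asks a query that we cannot answer, that query becomes a new feature, and this can happen only $\tilde O(X)$ times.

**Related work.** For enumerated observations, Jedra et al. (2023) and van Vuren et al. (2025) bring the cost of clustering down to nearly linear in the number of observations. For decoder classes, Du et al. (2019), Misra et al. (2020) and Mhammedi et al. (2023) give oracle-efficient episodic algorithms. Golowich et al. (2024b) and Rohatgi and Foster (2025) study which oracles are necessary. Golowich et al. (2024a) give an oracle-free quasi-polynomial algorithm for shallow decision trees. It needs no rank condition, but it uses a sparse expansion of the decoder that general halfspaces lack. Diakonikolas et al. (2025) show that three-class linear classification is SQ-hard under label noise with a singular noise matrix.

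Replacing labels by independent views is the idea of co-training (Blum and Mitchell, 1998). Balcan and Blum (2010) use it to learn halfspaces with two classes and two exact views. Tensor methods (Anandkumar et al., 2014; Steinhardt and Liang, 2016) handle many classes, given features whose class means are linearly independent. We have neither exact views nor such features. Alexandrovich et al. (2016) prove that ergodic full-rank transitions and distinct emissions identify a hidden Markov model, without a computational guarantee.

Several tools are borrowed. Lemma 3 is a special case of the small-cover method of Diakonikolas and Kane (2020), and we give a short proof along their lines. The polynomial in Lemma 1(a) is Richardson extrapolation, which is used in a similar spirit in quantum error mitigation (Temme et al., 2017). Lemma 4 uses the determinant potential from linear bandits (Dani et al., 2008). The exploration argument descends from Kearns and Singh (2002), and Theorem 8 uses the hidden-direction method of Diakonikolas et al. (2017).

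## 2. Rich-Observation MDPs

A ROMDP has hidden states $[X]$, actions $[A]$ and observations $\mathcal Y=\{0,1\}^d$, where $X,d\ge2$. An observation may encode a vector of fixed-precision numbers. At time $t$, the hidden state $x_t$ emits $y_t\sim O_{x_t}$, independently of the past. The agent sees $y_t$ and chooses $a_t$. It receives a reward $r_t\in[0,1]$, and the state moves to $x_{t+1}\sim T_{a_t}(x_t,\cdot)$. The reward and the next state depend on the past only through $(x_t,a_t)$.

The hidden MDP has diameter at most $D$: any state can be reached from any other in at most $D$ expected steps, under a suitable policy. With $\rho^*$ its optimal average reward, the regret is
$$\mathrm{Reg}_N=N\rho^*-\sum_{t=1}^N r_t .$$
The agent knows $X$, $A$ and $D$, and it cannot reset the system.

A *decoder* is a map $\phi:\mathcal Y\to[X]$. It has *error $e$ on $\mathcal K\subseteq[X]$* if, for some permutation $\pi$, we have $O_x\{\phi\ne\pi(x)\}\le e$ for all $x\in\mathcal K$. We omit $\mathcal K$ when it is $[X]$.

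Following Kearns (1998), a class $\mathcal C$ of maps $\mathcal Y\to\{0,1\}$ is *efficiently SQ-learnable* if there are an integer $c\ge1$ and a randomized learner with the following property. Fix any distribution on $\mathcal Y$, any $f\in\mathcal C$ and any $\alpha\in(0,1)$, and put $Q=(d/\alpha)^c$. The learner submits queries $g:\mathcal Y\times\{0,1\}\to[0,1]$ and receives $\mathbb E\,g(y,f(y))$ to within $1/Q$. For every such answering rule, with probability at least $1/2$, it outputs a classifier of error at most $\alpha$. The learner runs in time $Q$, and its queries and output are programs that run in time $Q$.

Halfspaces are efficiently SQ-learnable with no margin assumption (Blum et al., 1998). So are polynomial threshold functions of constant degree, by a change of features.

Constants in $O(\cdot)$ depend only on $c$. As is usual for spectral algorithms, we count arithmetic operations and charge polynomial time for an eigendecomposition.

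## 3. Learning the Decoder

Our only assumption on the emissions is the following.

**Assumption 1 (Separability).** There is a known, efficiently SQ-learnable class $\mathcal C$ such that, for all $x\neq x'$, some $f\in\mathcal C$ equals $1$ on the support of $O_x$ and $0$ on the support of $O_{x'}$.

With halfspaces, this covers the argmax of $X$ linear scores, nearest-centre rules, and trees of any depth with linear splits whose leaves are the hidden states. For the dynamics we use one of two conditions.

**Assumption 2 (Persistence).** For a known $\eta>0$, some action $a$ has $T_a(x,x)\ge\frac12+\eta$ for all $x$.

**Assumption 3 (Full rank).** For a known $\sigma>0$, some action $a$ has $\sigma_{\min}(T_a)\ge\sigma$.

The other actions are arbitrary. Persistence implies invertibility by diagonal dominance, but it does not make exploration easier. Any hidden MDP becomes persistent when each $T_a$ is replaced by $\frac23I+\frac13T_a$, which preserves $\rho^*$ and triples the diameter. In this section we fix the action $a$ and write $P=T_a$.

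**Virtual views.** Let $\|\cdot\|_\infty$ denote the largest absolute row sum of a matrix. A *$\xi$-return polynomial* is a polynomial $q(z)=\sum_{k=1}^\ell q_kz^k$, with no constant term, such that $\|q(P)-I\|_\infty\le\xi$. Its *weight* is $\sum_k|q_k|$.

**Lemma 1.** *Let $\xi\in(0,1)$.*

*(a) Under Asm. 2, $1-(1-z)^\ell$ with $\ell=\lceil\ln(1/\xi)/(2\eta)\rceil$ is a $\xi$-return polynomial of weight at most $2\xi^{-1/\eta}$.*

*(b) Under Asm. 3, there is a $\xi$-return polynomial of degree at most $X$ and weight at most $(2/\sigma)^X$ whose coefficients are integer multiples of $\xi/X$.*

A *test* is a function $g:\mathcal Y\to[0,1]$, and $\mu_x(g)$ denotes its mean under $O_x$. A *$K$-view probe* at time $t$ plays action $a$ for $K\ell$ steps. From it we form
$$Z_t(g_1,\dots,g_K)=\sum_{k_1,\dots,k_K=1}^{\ell}\ \prod_{i=1}^K q_{k_i}\,g_i(y_{t+k_1+\dots+k_i}).$$
Dynamic programming computes this sum with $\mathrm{poly}(K\ell)$ operations and evaluations of the tests.

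Suppose the agent makes $n$ non-overlapping probes at adaptively chosen times. Let $w_x$ be the unobserved fraction of them that start in state $x$, and define the *moments*
$$\langle g_1,\dots,g_k\rangle=\sum_xw_x\,\mu_x(g_1)\cdots\mu_x(g_k).$$
These are the moments we would see if each hidden state emitted $k$ independent observations at once. For $k\le K$, we estimate a moment by padding with constant tests, averaging $Z_t$ over the probes, and clipping to $[0,1]$.

**Lemma 2.** *Let $\zeta\in(0,1)$, let $q$ be a $\frac{\zeta}{4K}$-return polynomial of weight at most $C$, and let $\mathcal G\ni1$ be a finite class of tests fixed before the probes. If*
$$n\ge 8C^{2K}\zeta^{-2}\ln(2|\mathcal G|^K/\delta),$$
*then with probability $1-\delta$ all moments of at most $K$ tests from $\mathcal G$ are estimated to within $\zeta$.*

**Spectral list decoding.** Fix tests $g_0=1,g_1,\dots,g_m$, which we call *features*, and let $u_x=(\mu_x(g_0),\dots,\mu_x(g_m))$. These vectors may be linearly dependent, so the usual tensor decomposition does not apply. We can still confine them to a short list. Put $L=\lfloor\log_2X\rfloor+1$.

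**Lemma 3.** *Let $M>m$ and $\omega,\gamma\in(0,1)$. Suppose the moments of order $2L$ of the features are known to within*
$$\zeta=\frac{\omega\,(\gamma/12)^{2L}}{8M^L}.\tag{1}$$
*Then in time $(2M/\gamma)^{O(L^2)}$ we can compute a list $\mathcal U$ such that every $x$ with $w_x\ge\omega$ has some $u\in\mathcal U$ with $\|u-u_x\|_\infty\le\gamma$.*

We call such a state *heavy*, and we say that $u$ *represents* it.

**Answering the learner's queries.** For a target accuracy $\varepsilon\in(0,1)$, set
$$\omega=\frac{\varepsilon}{52X^3},\qquad\theta=2X\omega,\qquad\alpha=\frac{\omega^2}4,\qquad\tau=\frac12\Big(\frac\alpha d\Big)^c,$$
$$\lambda=\frac{\omega\tau^2}{10},\qquad M=\Big\lceil4X\log_2\frac{4X}\lambda\Big\rceil,\qquad\gamma=\frac\tau{2\sqrt{5M}},$$
and take $\zeta$ from (1). The factor $\frac12$ in $\tau$ leaves room to round the answers given to the learner.

Given a test $g$, consider the ridge objective
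$$F_g(\beta)=\sum_xw_x\big(\mu_x(g)-\beta\cdot u_x\big)^2+\lambda\|\beta\|_2^2 .$$
The first term is a quadratic in $\beta$ whose coefficients are second moments. Let $\hat F_g$ be the same function with estimated moments, and let $\hat\beta$ minimize it. We *accept* $g$ if $\hat F_g(\hat\beta)\le2\lambda$, and we then write $u[g]=\hat\beta\cdot u$. Otherwise we *reject* $g$.

**Lemma 4.** *Suppose second moments are estimated to within $\zeta$. If we start from $g_0=1$ and append only rejected tests, there are never more than $M$ features. If $g$ is accepted and $u$ represents $x$, then $|u[g]-\mu_x(g)|\le\tau$.*

**Algorithm 1: Label-free decoding.** Start with the single feature $g_0=1$.

1. **List.** Compute $\mathcal U$ by Lemma 3.
2. **Simulate.** For every $(u,u')\in\mathcal U^2$, run the learner $\lceil\log_2(MX^2/\delta)\rceil$ times at accuracy $\alpha$. Answer a query $g$ by $\frac12u[g(\cdot,1)]+\frac12u'[g(\cdot,0)]$. Also submit each output classifier for acceptance. If any test is rejected, append it to the features and return to Step 1. Otherwise let $\mathcal H$ be the set of outputs of this pass.
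3. **Carve.** For every $u\in\mathcal U$, start from $f=1$. While some $h\in\mathcal H$ has $u[h]\ge1-3\alpha$ and the estimate of $\langle fh\rangle$ is at least $\omega$ below that of $\langle f\rangle$, replace $f$ by $fh$. Call the result $f_u$.
4. **Select.** Discard each $f_u$ whose estimated $\langle f_u,1-f_u\rangle$ exceeds $2\theta$. Scan the rest in increasing order of estimated $\langle f_u\rangle$. Having selected $f_1,\dots,f_j$, select the next function $f$ if the estimate of $\langle f\prod_{i\le j}(1-f_i)\rangle$ is at least $10X\theta$.
5. **Return** $\phi(y)=\min\{j:f_j(y)=1\}$, or $1$ if there is no such $j$.

The learner and its programs are cut off at their time bound, and malformed values are replaced by $0$. The algorithm gives up if $\hat F_g$ is not strictly convex, or if it would exceed $M$ features or $X$ selected functions. Its cost is therefore bounded even when the estimates are wrong.

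**Theorem 5.** *Under Asm. 1, suppose moments of order at most $2L$ are estimated to within $\zeta=(dX/\varepsilon)^{-O(\log X)}$, as defined above. With probability $1-\delta$ over its coins, Alg. 1 returns a decoder such that, for some permutation $\pi$,*
$$\sum_xw_x\,O_x\{\phi\neq\pi(x)\}\le\varepsilon .$$
*It uses $(dX/\varepsilon)^{O(\log^2X)}\log(2/\delta)$ operations and moment estimates. All its tests lie in a class $\mathcal G$ fixed in advance. Both $\log|\mathcal G|$ and the time to evaluate $\phi$ or a test are $\mathrm{poly}(dX/\varepsilon)$.*

## 4. RL in ROMDPs

Theorem 5 says nothing about states that have not been probed, and the decoder may confuse them with known ones. This does not obstruct exploration, because a tabular algorithm run on decoded states behaves correctly until it first reaches an unknown state.

We use UCRL2. Jaksch et al. (2010, Thm. 2) show that, with probability $1-\delta$ and from any initial state, its regret over $B>1$ steps in an MDP with $X$ observed states and diameter $D$ is at most
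$$R(B,\delta)=34DX\sqrt{AB\log(B/\delta)} .$$
Its optimistic planning step can be carried out by linear programming. We precede every run of UCRL2 by one arbitrary action, so that it sees only fresh observations.

Choose $B=\mathrm{poly}(XAD)$ and $B'=\mathrm{poly}(XAD/\varepsilon)$ with
$$R(B,\tfrac12)<\frac B{D+1},\qquad R(B',\tfrac\varepsilon8)\le\frac{\varepsilon B'}8,$$
and put $p=1/(4XB)$ and $e_0=1/(12XBd)$.

A *walk* with decoder $\phi$ draws $s\in[X]$ and $t\in[B]$ uniformly. It runs a fresh copy of UCRL2, with confidence parameter $\frac12$, on the labels $\phi(y)$ with reward $\mathbf 1\{\phi(y)=s\}$. At step $t$ it stops and makes a probe.

A *guess* specifies how to probe. Under Asm. 2 it is an action, used with the polynomial of Lemma 1(a) at whatever accuracy is needed. Under Asm. 3 it is an action together with a polynomial of the form in Lemma 1(b), for the smallest $\xi$ needed. At least one guess is correct.

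**Algorithm 2: Virtual-view UCRL.** Perform Steps 1 and 2 once for each guess.

1. **Explore.** Start from any decoder. For $j=1,\dots,X$, make $n$ walks with the current decoder, and replace it by the output of Alg. 1 on all $jn$ probes, at accuracy $pe_0/(2X^2)$. The number $n$ is set in App. E.
2. **Refine.** Halve the error of the decoder repeatedly, as described in App. E, until it is at most $\varepsilon/(8B')$.
3. **Exploit.** Divide the remaining time into blocks. A block consists of $\lceil2\varepsilon^{-2}\ln(2N/\delta)\rceil$ fresh runs of UCRL2, of length $B'$ and confidence parameter $\varepsilon/8$, on decoded states and true rewards. In each block, use the decoder whose worst block so far has the highest average reward. Unused decoders have priority.

**Theorem 6.** *Let Asm. 1 hold, and let $\varepsilon,\delta\in(0,1)$. With probability $1-\delta$, Alg. 2 has*
$$\mathrm{Reg}_N\le\varepsilon N+N_0\log(2N/\delta),$$
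*where*
$$N_0=\begin{cases}(dXAD)^{O(\log^2X/\eta)}+(dXAD/\varepsilon)^{O(1/\eta)}&\text{under Asm. 2},\\[2pt] (dXAD/\sigma\varepsilon)^{O(X^2)}&\text{under Asm. 3}.\end{cases}$$
*Steps 1 and 2 use no rewards and take time $N_0\log^2(2/\delta)$. For a correct guess they produce a decoder of error at most $\varepsilon$. Each later step takes time $\mathrm{poly}(dXAD/\varepsilon,\log N_0)$.*

**Remark.** Under persistence, the quasi-polynomial cost does not depend on $\varepsilon$. Tuning $\varepsilon$ gives regret
$$\tilde O\Big((dXAD)^{O(\log^2X/\eta)}+dXAD\cdot N^{1-\Omega(\eta)}\Big).$$
The bound involves no mixing time, margin or smallest emission probability, and the agent need never see the same observation twice.

## 5. The Role of the Rank

Some condition on the dynamics is needed, and ergodicity does not suffice.

**Proposition 7.** *Consider ergodic ROMDPs with $A=2$, $D\le2X$ and hidden states that are pairwise separated by halfspaces. Suppose an algorithm has expected regret at most $\varepsilon N$ on all of them, where $N$ and its running time are at most $F(d,X,1/\varepsilon)$. Then intersections of $X-1$ halfspaces on $\{0,1\}^d$ can be learned under every distribution, to expected error $2\varepsilon$, in time $\mathrm{poly}(d,X,F(d+X,X,1/\varepsilon))$.*

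For $d^{\Omega(1)}$ halfspaces, a polynomial-time learner would break lattice-based cryptography (Klivans and Sherstov, 2009). For $k$ halfspaces, with $k$ up to a small power of $d$, SQ learners need tolerance $d^{-\Omega(k)}$ or exponentially many queries (Tiegel, 2024).

For SQ algorithms, full rank alone does not give the quasi-polynomial decoding that persistence does.

**Theorem 8.** *Let $X\ge4$ and $d\ge X^2$, and let $k$ be the largest integer with $2k(k+1)\le X$. There is a family of ergodic one-action ROMDPs on $\mathbb R^d$, pairwise separated by halfspaces and with $\sigma_{\min}(P)=1/(Xd)$, for which the following holds.*

*Suppose an algorithm sees the stationary process only through expectations of $[0,1]$-valued functions of $d$ consecutive observations, with tolerance $8d^{-k/8}$. Suppose it makes at most $W$ queries and returns at most $W$ decoders. If, on every member of the family, one of these has error at most $1/10$ with probability at least $1/2$, then $W\ge2^{\Omega(\sqrt d)}$.*

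## 6. Conclusion

Invertible hidden dynamics let an agent extrapolate its future observations back to the present state. The resulting views can replace clean labels for any efficient SQ learner. RL is then tractable for decoder classes whose general regression problem is not.

Two gaps remain. We do not know whether persistence permits time polynomial in $X$. Also, our regret is sublinear but does not reach the $\sqrt N$ rate of an agent that sees the hidden states.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** (a) The absolute sum of row $x$ of $I-P$ is $2(1-P(x,x))\le1-2\eta$. Hence
$$\|q(P)-I\|_\infty=\|(I-P)^\ell\|_\infty\le(1-2\eta)^\ell\le\xi .$$
The weight is $2^\ell-1\le2\xi^{-1/\eta}$.

(b) The eigenvalues $\lambda_i$ of $P$ satisfy $\sigma\le|\lambda_i|\le1$. The real polynomial $q(z)=1-\prod_i(1-z/\lambda_i)$ has no constant term, and its weight is at most $(1+1/\sigma)^X\le(2/\sigma)^X$. By Cayley–Hamilton, $q(P)=I$. Round each coefficient toward zero to a multiple of $\xi/X$. Since $\|P^k\|_\infty=1$, this changes $q(P)$ by at most $\xi$. ∎

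**Lemma 2.** Let $\mathcal F_t$ contain the history up to the start of a probe, including the hidden states. Put $G_i=\mathrm{diag}(\mu_x(g_i))_x$. Every $k_i$ is at least $1$, so the observations in each term of $Z_t$ are at distinct future times. They are therefore independent given the hidden path, and
$$\mathbb E[Z_t\mid\mathcal F_t]=\big[q(P)G_1\,q(P)G_2\cdots q(P)G_K\mathbf 1\big](x_t).$$
Write $q(P)=I+E$ with $\|E\|_\infty\le\xi=\zeta/(4K)$, and expand. The conditional mean differs from $\prod_i\mu_{x_t}(g_i)$ by at most $(1+\xi)^K-1\le2K\xi=\zeta/2$.

The average of these products over the probes is $\langle g_1,\dots,g_K\rangle$. Since $|Z_t|\le C^K$ and the probes do not overlap, the Azuma–Hoeffding inequality applies. The average of $Z_t-\mathbb E[Z_t\mid\mathcal F_t]$ exceeds $\zeta/2$ in absolute value with probability at most $2\exp(-n\zeta^2/(8C^{2K}))$. Take a union bound over $\mathcal G^K$. Clipping only reduces the error. ∎

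## Appendix B. Proof of Lemma 3

**A subspace from the moments.** The matrix $\Gamma=\sum_xw_x\,u_x^{\otimes L}(u_x^{\otimes L})^{\mathsf T}$ has rank at most $X$, and its entries are moments of order $2L$. Its symmetrized estimate $\hat\Gamma$ is within $M^L\zeta$ of it in operator norm.

Let $S_L$ be the span of the top $X$ eigenvectors of $\hat\Gamma$, or the whole space if its dimension is smaller. By Weyl's inequality, the quadratic form of $\hat\Gamma$ is at most $M^L\zeta$ on unit vectors in $S_L^\perp$. That of $\Gamma$ is therefore at most $2M^L\zeta$. Put $\Delta_j=\frac12(\gamma/12)^j$. Every heavy $x$ satisfies
$$\mathrm{dist}(u_x^{\otimes L},S_L)\le\sqrt{2M^L\zeta/\omega}=\Delta_L .\tag{2}$$

**Fixing one coordinate.** Let $S$ be a subspace of $(\mathbb R^{m+1})^{\otimes j}$ with $j\ge1$. For a tensor $z$, let $z_i$ be its slice with first index $i$. For $1\le i\le m$, let $\Pi_i$ be the orthogonal projection onto $\{(z_0,z_i):z\in S\}$. For $b\in[0,1]$, consider the linear map
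$$v\mapsto(I-\Pi_i)(v,bv)$$
on tensors of order $j-1$. Let $S(i,b)$ be the span of its right singular vectors with singular value at most $\gamma/6$. We claim that
$$|b-b'|\ge\gamma/2\quad\Longrightarrow\quad\dim S(i,b)+\dim S(i,b')\le\dim S.\tag{3}$$

Take $v\in S(i,b)$ and $v'\in S(i,b')$, and put $z=(v+v',\,bv+b'v')$. Subtracting $b'$ times the first block from the second gives $(b-b')v$. Hence $\|v\|\le2\sqrt2\|z\|/\gamma$, and the same bound holds for $v'$. If $\Pi_iz=0$, then
$$\|z\|=\|(I-\Pi_i)z\|\le\tfrac\gamma6(\|v\|+\|v'\|)\le\tfrac{2\sqrt2}3\|z\|.$$
This forces $z=0$, and so $v=v'=0$. Thus $(v,v')\mapsto\Pi_iz$ is injective, which proves (3).

**The recursion.** Let $b$ range over the multiples of $\gamma_0=\Delta_LM^{-L/2}$ in $[0,1]$. Call $(i,b)$ *popular* if $\dim S(i,b)>\frac12\dim S$.

For $\dim S<2^j$, define $\mathrm{List}(S,j)$ as follows. If $S=\{0\}$, it is empty. Otherwise, for each $i$ choose $b_i$ with $(i,b_i)$ popular, or put $b_i=0$ if there is none. Output $(1,b_1,\dots,b_m)$, together with $\mathrm{List}(S(i,b),j-1)$ for every unpopular $(i,b)$. These subspaces have dimension less than $2^{j-1}$, so the recursion is well defined.

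Let $u\in\{1\}\times[0,1]^m$ satisfy $\mathrm{dist}(u^{\otimes j},S)\le\Delta_j$. We show by induction on $j$ that $\mathrm{List}(S,j)$ contains a point within $\gamma$ of $u$ in every coordinate. The case $S=\{0\}$, which includes $j=0$, cannot occur because $\|u^{\otimes j}\|\ge1$. Let $\tilde u_i$ be the grid point nearest to the coordinate $u_i$.

- If every $(i,\tilde u_i)$ is popular, then (3) gives $|\tilde u_i-b_i|<\gamma/2$ for all $i$. So $(1,b_1,\dots,b_m)$ is within $\gamma$ of $u$.
- If some $(i,\tilde u_i)$ is unpopular, put $v=u^{\otimes(j-1)}$. Slices $0$ and $i$ of $u^{\otimes j}$ are $v$ and $u_iv$, so
$$\|(I-\Pi_i)(v,\tilde u_iv)\|\le\Delta_j+\gamma_0M^{L/2}\le2\Delta_j .$$
Hence $\mathrm{dist}(v,S(i,\tilde u_i))\le12\Delta_j/\gamma=\Delta_{j-1}$, and the induction hypothesis applies.

Since $X<2^L$, (2) shows that $\mathcal U=\mathrm{List}(S_L,L)$ has the required property. The recursion has depth $L$ and branching at most $2M/\gamma_0=(2M/\gamma)^{O(L)}$, which gives the running time. ∎

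## Appendix C. Proof of Lemma 4

Suppose there are $m+1\le M$ features. Our parameters satisfy $(M+1)\zeta\le\lambda/2$, so
$$|\hat F_g(\beta)-F_g(\beta)|\le\zeta(1+\|\beta\|_1)^2\le\tfrac\lambda2(1+\|\beta\|_2^2).\tag{4}$$
The same bound on the quadratic part shows that $\hat F_g$ is strictly convex.

If $g$ is accepted, (4) gives
$$\sum_xw_x(\mu_x(g)-\hat\beta\cdot u_x)^2+\tfrac\lambda2\|\hat\beta\|_2^2\le\tfrac{5\lambda}2 .$$
In particular $\|\hat\beta\|_1\le\sqrt{5M}$. If $u$ represents $x$, it follows that
$$|u[g]-\mu_x(g)|\le\sqrt{5\lambda/(2\omega)}+\gamma\sqrt{5M}=\tau .$$

Now let $g$ be rejected. Then $\min F_g>\lambda$. Indeed, $F_g(\beta)\le\lambda$ would imply $\|\beta\|_2\le1$, and then $\hat F_g(\beta)\le2\lambda$ by (4).

Put $v(g)=(\sqrt{w_x}\,\mu_x(g))_x$, which has norm at most $1$, and let $\Sigma=\lambda I+\sum_iv(g_i)v(g_i)^{\mathsf T}$. The ridge identity
$$\min F_g=\lambda\,v(g)^{\mathsf T}\Sigma^{-1}v(g)$$
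shows that appending $g$ more than doubles $\det\Sigma$. After $m$ additions we therefore have $2^m\le(1+(m+1)/\lambda)^X$.

This fails at $m=M$, because $2^{M/X}\ge(4X/\lambda)^4$ while $1+(M+1)/\lambda\le(4X/\lambda)^2$. So at most $M-1$ tests are appended. ∎

## Appendix D. Proof of Theorem 5

**Pairwise classifiers.** By Lemma 4 there are at most $M$ passes. In each pass, fix a representative of every heavy state. Consider a run of the learner for the representatives of heavy states $x\ne x'$. By Lemma 4, every answer it receives is valid for the distribution $(O_x+O_{x'})/2$ and the separating concept of Asm. 1. For the analysis, extend the answering rule by giving exact answers wherever a test would be rejected. Each run then succeeds with probability at least $1/2$.

A union bound over passes and pairs shows that, with probability $1-\delta$, the final $\mathcal H$ contains for all heavy $x\neq x'$ a classifier $h_{xx'}$ with
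$$\mu_x(h_{xx'})\ge1-2\alpha,\qquad\mu_{x'}(h_{xx'})\le2\alpha .$$

**Carving.** For a Boolean test $f$ and a set $I\subseteq[X]$, let $\mathrm{err}(f,I)$ be the probability that $f(y)\ne\mathbf 1\{x\in I\}$, where $x\sim w$ and $y\sim O_x$.

Let $u$ be the representative of a heavy state $x$. Since $\tau\le\alpha$, every $h$ with $u[h]\ge1-3\alpha$ has $\mu_x(h)\ge1-4\alpha$. Also, every $h_{xx'}$ has $u[h_{xx'}]\ge1-3\alpha$. The estimates lie in $[0,1]$, so $f_u$ has at most $1/\omega$ factors. Thus $\mu_x(1-f_u)\le4\alpha/\omega=\omega$.

For any other heavy state $x'$, the stopping rule gives
$$w_{x'}\mu_{x'}(f_u)\le\mu_{x'}(h_{xx'})+\langle f_u(1-h_{xx'})\rangle\le2\alpha+\omega+2\zeta\le2\omega .$$
A state that is not heavy contributes at most $\omega$. Writing $f^x$ for this $f_u$, we obtain
$$\mathrm{err}(f^x,\{x\})\le2X\omega=\theta .\tag{5}$$

**Selection.** Put $I(f)=\{x:\mu_x(f)>1/2\}$. For $\mu\in[0,1]$ we have
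$$\mu(1-\mu)\le\min(\mu,1-\mu)\le2\mu(1-\mu).$$
By (5) and the first inequality, no $f^x$ is discarded. By the second, every surviving $f$ has $\mathrm{err}(f,I(f))\le6\theta$.

Suppose $j\le X$ functions have been selected. The estimate examined for the next function $f$ differs from the total weight of $I(f)\setminus\bigcup_{i\le j}I(f_i)$ by at most
$$6(X+1)\theta+\zeta<10X\theta .$$
So each selected function covers a new state, and at most $X$ functions are selected. Conversely, any function that covers new weight at least $20X\theta$ is selected.

Call $x$ *large* if $w_x\ge20X\theta$. A large state is heavy, and (5) gives $x\in I(f^x)$. It is therefore covered by the time $f^x$ has been scanned. Let $j(x)$ be the first index with $x\in I(f_{j(x)})$. By the scanning order, the weight of $I(f_{j(x)})$ is at most
$$\langle f_{j(x)}\rangle+6\theta\le\langle f^x\rangle+2\zeta+6\theta\le w_x+9\theta .$$
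This set therefore contains no other large state. Hence $j(\cdot)$ is injective on large states, and it extends to a permutation $\pi$.

Outside an event of probability $6X\theta$, every selected $f_j(y)$ equals $\mathbf 1\{x\in I(f_j)\}$, and then a large state $x$ is decoded as $\pi(x)$. The other states have total weight at most $20X^2\theta$. The error is at most $26X^2\theta=\varepsilon$.

**Cost.** The quantities $M$, $1/\gamma$, $1/\omega$ and $Q$ are $\mathrm{poly}(dX/\varepsilon)$, so Lemma 3 gives the stated cost. Each test is the constant $1$, a slice $g(\cdot,b)$ of a query, or a Boolean formula with at most $(X+1)/\omega$ occurrences of learner outputs. Queries and outputs have descriptions of $O(Q)$ bits. Take $\mathcal G$ to be the class of all tests with such descriptions. ∎

## Appendix E. Proof of Theorem 6

We first analyze Steps 1 and 2 for a correct guess. They rely on $\mathrm{poly}(X,\log(B'/\varepsilon))$ high-probability events. We give each the same failure probability $\delta'$, chosen so that the total is at most $\delta/2$.

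**Walks.** Suppose $\phi$ has error at most $1/(4B)$ on $\mathcal K$, with permutation $\pi$, and fix a state $x^*$. We claim that, given the past, the probe of a walk starts in $\{x^*\}\cup([X]\setminus\mathcal K)$ with probability at least $p$.

With probability $1/X$ the walk draws $s=\pi(x^*)$. Couple it with an ideal $B$-step run of UCRL2 that sees $\pi(x_t)$. For the reward $\mathbf 1\{x=x^*\}$, the optimal average reward is at least $1/(D+1)$. By the choice of $B$, the ideal run visits $x^*$ with probability at least $1/2$.

The probability that $\phi$ errs at a state of $\mathcal K$ during the ideal run is at most $1/4$. If it does not err, the two runs have the same hidden states up to and including their first visit to $\{x^*\}\cup([X]\setminus\mathcal K)$. The independent stopping step equals the time of this visit with probability $1/B$. Multiplying gives $\frac1X\cdot\frac14\cdot\frac1B=p$.

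**Exploration.** Choose $n\ge2p^{-2}\ln(1/\delta')$ large enough for Lemma 2, with $K=2L$ and with $\zeta$ and $\mathcal G$ from Theorem 5. Let $\mathcal K_j$ be the set of states in which at least $pn/(2X)$ probes have started by the end of round $j$. Thus $\mathcal K_0=\emptyset$.

The states of $\mathcal K_j$ have weight at least $p/(2X^2)$. By Theorem 5, the decoder computed in round $j$ has error at most $e_0\le1/(4B)$ on $\mathcal K_j$.

If $\mathcal K_j\ne[X]$, apply the claim with $x^*\notin\mathcal K_j$. By Azuma–Hoeffding, at least $pn/2$ probes of the next round start outside $\mathcal K_j$, except with probability $\delta'$. Some new state then joins $\mathcal K_{j+1}$. Hence $\mathcal K_X=[X]$, and the last decoder has error at most $e_0$.

**Refinement.** Let $\phi$ have error at most $e\le e_0$, and name the states so that $\pi$ is the identity. We construct a decoder of error at most $e/2$. For this step set
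$$r=4c+4,\qquad\alpha=\frac e{12X},\qquad\tau=\frac{e^{2c}}2,\qquad\zeta=\frac{e\,2^{-r}\tau}8 .$$
Since $e\le1/(12Xd)$, we have $\tau\le\frac12(\alpha/d)^c\le\alpha$.

Make fresh walks with $(r+1)$-view probes. Take enough of them that all $w_x\ge p/2\ge e$, using the claim, and that Lemma 2 gives accuracy $\zeta$. Here $\mathcal G$ consists of the constant $1$, the indicators $h_x=\mathbf 1\{\phi=x\}$, and all tests arising from the learner's programs.

Consider the ratio
$$\frac{\langle h_x,\dots,h_x,g\rangle}{\langle h_x,\dots,h_x\rangle},$$
with $r$ copies of $h_x$ in each moment. It is an average of the values $\mu_z(g)$ with weights $w_z\mu_z(h_x)^r$. State $x$ has weight at least $e2^{-r}$, and the other states have total weight at most $e^r$. The ratio therefore differs from $\mu_x(g)$ by at most
$$(2e)^r/e\le e^{r/2-1}\le\tau/2 .$$
Estimating the two moments adds at most $4\zeta/(e2^{-r})=\tau/2$. We can thus answer statistical queries about every $O_x$ to within $\tau$.

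For each unordered pair of states, run the learner $\lceil\log_2(1/\delta')\rceil$ times at accuracy $\alpha$, and keep the output of least estimated error. Its error is at most $3\alpha$ on the equal mixture, and hence at most $6\alpha$ on each of the two states. Decode $y$ as the state that wins all its comparisons, and arbitrarily if there is none. The new error is at most $6\alpha X=e/2$.

**Exploitation.** The decoder of the correct guess has error at most $\varepsilon/(8B')$. A run of UCRL2 that uses it agrees with the ideal run except with probability $\varepsilon/8$. The ideal run has average reward at least $\rho^*-\varepsilon/8$ except with probability $\varepsilon/8$. Given the past, each run therefore has expected average reward at least $\rho^*-\varepsilon/2$.

Call a block *bad* if its average reward is below $\rho^*-\varepsilon$. By Azuma–Hoeffding and a union bound over at most $N$ blocks, the correct decoder has no bad block, except with probability $\delta/2$. On this event, a decoder that has had a bad block is never chosen again.

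With $W$ guesses, there are thus at most $W$ bad blocks and one incomplete block. The regret is at most $\varepsilon N$, plus the length of $W+1$ blocks, plus the length of Steps 1 and 2.

**Cost.** Every guess obeys the same time bound. Exploration uses $K=O(\log X)$ views at accuracy $\zeta=(dXAD)^{-O(\log X)}$. Refinement uses $K=O(1)$ views at accuracy $\zeta=(dXAD/\varepsilon)^{-O(1)}$.

Under Asm. 2, we have $W=A$ and $C\le2(4K/\zeta)^{1/\eta}$. Lemma 2 then gives the two terms of $N_0$, one for each phase.

Under Asm. 3, we have $C\le(2/\sigma)^X$ and $W\le A(3XC/\xi)^X$, where $\xi=(dXAD/\varepsilon)^{-O(\log X)}$. The total is $(dXAD/\sigma\varepsilon)^{O(X^2)}$.

The number of probes and the number of learner runs each carry one factor $\log(2/\delta)$, which gives the running time. ∎

## Appendix F. Proofs of the Lower Bounds

**Proposition 7.** Let the target be $H_1\cap\dots\cap H_{X-1}$. Assign to an example $z$ the least index $x$ with $z\notin H_x$, or $x=X$ if there is none. At each step, independently of the past and the action, do one of the following with equal probability.

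- Draw an example $z$, enter its state, and emit $(z,0)\in\{0,1\}^{d+X}$.
- Enter a uniformly random state $x$, and emit $(0,\mathbf e_x)$, where $\mathbf e_x$ is a coordinate vector.

Every state has probability at least $1/(2X)$ at each step, so the ROMDP is ergodic and $D\le2X$. For $x<x'$, the halfspace $H_x$ separates the examples of the two states. Large weights of opposite signs on the extra coordinates $x$ and $x'$ extend the separation to the second kind of observation.

The actions are $0$ and $1$. The reward is $1$ if the action equals $\mathbf 1\{x=X\}$, and $0$ otherwise. The process can be simulated from labeled examples, and the regret is the number of mistakes. To classify a new example $z$, simulate up to a uniformly random step and present $(z,0)$. The expected error is at most $2\varepsilon$. ∎

**Theorem 8.** *Emissions.* Cut $\mathbb R$ into $X$ intervals of equal standard Gaussian measure. For a unit vector $v$, let $O_x$ be $\mathcal N(0,I_d)$ conditioned on $v\cdot y$ lying in interval $x$. These states are pairwise separated by halfspaces.

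*Transitions.* Let $\Lambda_j$ be the diagonal matrix whose entry $x$ is the conditional mean of the $j$th Hermite polynomial on interval $x$. Put $V=\mathrm{span}\{\Lambda_j\mathbf 1:0\le j\le k\}$, which contains $\mathbf 1$. For $0\le i\le k$, let $C_i$ be the span of the first $2i(k+1)$ coordinate vectors of $\mathbb R^X$.

For $i<k$, the projection of $V+C_i$ onto $\mathbf 1^\perp$ has dimension at most $(2i+1)(k+1)$. The space $C_{i+1}\cap V^\perp\subseteq\mathbf 1^\perp$ has at least that dimension. Both sequences of spaces are increasing. Matching orthonormal bases adapted to them gives an orthogonal map $U$ of $\mathbf 1^\perp$, which we extend by $U\mathbf 1=0$, such that
$$U(V+C_i)\subseteq C_{i+1}\cap V^\perp\qquad(0\le i<k).$$
Diagonal matrices preserve each $C_i$. Therefore
$$\mathbf 1^{\mathsf T}\Lambda_{j_0}U\Lambda_{j_1}U\cdots U\Lambda_{j_r}\mathbf 1=0\qquad\text{whenever }1\le r\le k\text{ and }j_0,j_r\le k.\tag{6}$$

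Take $P=(\mathbf 1\mathbf 1^{\mathsf T}+U/d)/X$. This matrix is positive and doubly stochastic, and its least singular value is $1/(Xd)$.

*The law of a window.* Relative to $d$ independent standard Gaussian vectors, a stationary window has density
$$\prod_{t<d}\Big(1+\frac{U(x_t,x_{t+1})}d\Big)=\sum_{E\subseteq[d-1]}d^{-|E|}\prod_{t\in E}U(x_t,x_{t+1}),$$
where $x_t$ is the interval containing $v\cdot y_t$. Write this as $1+H_v+R_v$. Here $R_v$ collects the sets $E$ that contain $k+1$ consecutive integers, and $H_v$ collects the other nonempty sets. The entries of $U$ lie in $[-1,1]$, so $|R_v|\le3d^{-k}$ and $H_v^2<8$ pointwise.

Multiply a term of $H_v$ by a product of Hermite polynomials in the variables $v\cdot y_t$, of total degree at most $k$. The Gaussian expectation factors over the maximal runs of consecutive integers in $E$, and the factor of each run vanishes by (6). So the Hermite expansion of $H_v$ contains only degrees above $k$. Mehler's formula gives
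$$|\mathbb E\,H_vH_{v'}|\le8\,|v\cdot v'|^{k+1}.$$

*Counting.* Random sign vectors and Hoeffding's inequality give a set $\mathcal V$ of $\lfloor\exp(\sqrt d/4)\rfloor$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. These vectors index the family.

Fix a query $f$, and suppose $m$ vectors $v\in\mathcal V$ have $|\mathbb E fH_v|>4d^{-k/8}$. Summing these $H_v$ with suitable signs and applying Cauchy–Schwarz gives
$$16m^2d^{-k/4}\le8m+8m^2d^{-k/4},$$
so $m\le d^{k/4}$. For every other $v$, the Gaussian expectation of $f$ is a valid answer. The oracle gives this answer whenever it is valid.

A fixed decoder has error at most $1/10$ for at most one $v\in\mathcal V$. Otherwise the interval of $v\cdot y$ would predict that of $v'\cdot y$ with probability at least $4/5$. By Pinsker's inequality, these two Gaussians are within total variation $d^{-1/4}$ of an independent pair. The probability is therefore at most $1/X+d^{-1/4}\le3/4$, a contradiction.

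For each setting of its coins, the algorithm thus succeeds on at most $Wd^{k/4}+W$ members of the family. Averaging over the coins gives $W\ge|\mathcal V|/(4d^{k/4})$. This is $2^{\Omega(\sqrt d)}$ because $k\le d^{1/4}$. ∎

## References

- G. Alexandrovich, H. Holzmann, A. Leister (2016). Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika*.
- A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky (2014). Tensor decompositions for learning latent variable models. *JMLR*.
- K. Azizzadenesheli, A. Lazaric, A. Anandkumar (2016). Reinforcement learning in rich-observation MDPs using spectral methods. arXiv:1611.03907.
- M.-F. Balcan, A. Blum (2010). A discriminative model for semi-supervised learning. *JACM*.
- A. Blum, A. Frieze, R. Kannan, S. Vempala (1998). A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*.
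- A. Blum, T. Mitchell (1998). Combining labeled and unlabeled data with co-training. *COLT*.
- V. Dani, T. Hayes, S. Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- I. Diakonikolas, D. Kane (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.
- I. Diakonikolas, D. Kane, A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- I. Diakonikolas, M. Ma, L. Ren, C. Tzamos (2025). Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.
- S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford (2019). Provably efficient RL with rich observations via latent state decoding. *ICML*.
- N. Golowich, A. Moitra, D. Rohatgi (2024a). Exploring and learning in sparse linear MDPs without computationally intractable oracles. *STOC*.
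- N. Golowich, A. Moitra, D. Rohatgi (2024b). Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. *FOCS*.
- T. Jaksch, R. Ortner, P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- Y. Jedra, J. Lee, A. Proutière, S.-Y. Yun (2023). Nearly optimal latent state decoding in block MDPs. *AISTATS*.
- M. Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.
- M. Kearns, S. Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning*.
- A. Klivans, A. Sherstov (2009). Cryptographic hardness for learning intersections of halfspaces. *JCSS*.
- Z. Mhammedi, D. Foster, A. Rakhlin (2023). Representation learning with multi-step inverse kinematics. *ICML*.
- D. Misra, M. Henaff, A. Krishnamurthy, J. Langford (2020). Kinematic state abstraction and provably efficient rich-observation reinforcement learning. *ICML*.
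- D. Rohatgi, D. Foster (2025). Necessary and sufficient oracles: toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.
- J. Steinhardt, P. Liang (2016). Unsupervised risk estimation using only conditional independence structure. *NeurIPS*.
- K. Temme, S. Bravyi, J. Gambetta (2017). Error mitigation for short-depth quantum circuits. *Physical Review Letters*.
- S. Tiegel (2024). Improved hardness results for learning intersections of halfspaces. *COLT*.
- T. van Vuren, F. Sloothaak, M. Wolf, J. Sanders (2025). Asymptotically optimal reinforcement learning in block Markov decision processes. arXiv:2510.13748.
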